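# How many clusters in noise? Why the bias-corrected information prefers triples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information estimated from a finite sample is biased upward. Still and Bialek proposed to subtract the leading bias from the relevant information and to choose the number of clusters that maximizes the remainder. The correction is computed for a fixed partition, while the partition is chosen by looking at the data. We determine what the corrected criterion selects when $n$ objects are described by histograms with $K$ populated bins and $n$ is large. If $K/\ln n\to\infty$ and data are plentiful, it puts almost every object into a cluster of exactly three, and so reports $(1+o(1))\,n/3$ clusters. This holds for pure noise, and equally for any $n^{o(1)}$ true classes, however well they are separated. When data become scarce, triples give way to pairs and then to singletons, at thresholds which we find in closed form. When $K$ is proportional to $\ln n$, the cluster size passes through $3,4,5,\dots$ in an infinite sequence of sharp transitions. These results follow from matching upper and lower bounds on the corrected information curve.

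## 1 Introduction

A clustering method should tell us when to stop dividing the data. In the Information Bottleneck method (Tishby, Pereira and Bialek, 1999), objects $x$ are grouped so as to preserve information about a variable $v$. The empirical value of this information never decreases when a cluster is split. Still and Bialek (2004) therefore subtracted its leading sampling bias (Miller, 1955; Treves and Panzeri, 1995), which for hard clusters is a fixed charge per cluster. They interpreted the location of the resulting maximum as the largest number of clusters that the data can resolve.

This charge has a special property. It equals, to leading order, the average information gained by splitting a homogeneous cluster at random. On pure noise, partitions fixed in advance are then tied on average, whatever their number of clusters, and the winner is decided by fluctuations. Which partition wins?

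It is known that optimization can find structure in noise. Hartigan (1978) derived null distributions of clustering criteria for a fixed number of clusters. Hirotsu (1983) and Greenacre (1988) guarded against spurious groupings of the rows of a table by using the largest root of a Wishart matrix. Shamir, Sabato and Tishby (2010) gave upper bounds on sampling errors in the Information Bottleneck. Closest to our question, Hofmeyr (2020), building on Tibshirani (2015), expressed the extra degrees of freedom that $k$-means spends on choosing its assignments, and approximated them numerically. Yelibi and Gebbie (2019) saw many small spurious clusters in simulations of a different likelihood criterion. For a known number of planted Gaussian groups, Even, Giraud and Verzelen (2024) found the separation needed for recovery up to constants. The ratio of dimension to $\ln n$, which is important below, also governs planted matchings (Kunisky and Niles-Weed, 2021). To our knowledge, neither the number nor the sizes of the clusters selected by the corrected information have been determined.

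A heuristic calculation suggests the answer. In units of twice the log-likelihood, the corrected information of a cluster of $s$ objects contains $\binom s2$ overlaps between their noise vectors. Each has weight $2/s$ and standard deviation $\sqrt K$, so the sum has standard deviation $\sqrt{2K(s-1)/s}$. An object can choose its companions in about $n^{s-1}$ ways, which is worth $\sqrt{2(s-1)\ln n}$ standard deviations. The gain per object is then

$$2\sqrt{K\ln n}\;\frac{s-1}{s^{3/2}},$$

and this is largest at $s=3$.

In this article we prove that almost all objects can realize this gain at once, that no mixture of cluster sizes does better, and that real classes in the data do not change the outcome. We work directly with the empirical information of a table of counts, which also lets us locate the boundaries of the regime of triples. The results concern the exact maximizer of the criterion, in the limit of many objects.

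## 2 The corrected information for a table of counts

There are $n$ objects $x$ and $K$ values of $v$. We observe independent Poisson counts $X_{xv}$ with means $\mu_{xv}=mP(v|x)$, so that each object is observed $m$ times on average. Let $N$ be the total count. For a partition $\pi$ into $N_c$ clusters, let $I^{\rm emp}(\pi)$ be the empirical mutual information between the cluster label and $v$, in nats. The criterion of Still and Bialek is to maximize

$$I^{\rm corr}(\pi)=I^{\rm emp}(\pi)-\frac{K N_c}{2N}. \tag{1}$$

We write $N_c^*$ for the number of clusters of a maximizer. A *class* is a maximal set of objects with the same $P(v|x)$.

**The limit of many objects.** All parameters may depend on $n$. Define

$$\alpha=\frac{2\ln n}{K},\qquad \mu_*=\min_{x,v}\mu_{xv},\qquad \kappa_x=\frac1K\sum_v\frac1{\mu_{xv}},\qquad \kappa=\max_x\kappa_x,\qquad \eta=\sqrt\alpha+\kappa .$$

Throughout, we assume that as $n\to\infty$:

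- **(A1)** $\alpha$ is bounded and $\mu_*\to\infty$.
- **(A2)** $\kappa-\min_x\kappa_x=o(\eta)$.
- **(A3)** The number of classes is $n^{o(1)}$.

Condition (A2) is automatic if there is only one class, or if $\mu_*\gg\sqrt{K/\ln n}$. Nothing is assumed about the distances between classes. "With high probability" means with probability tending to one.

**A sum over clusters.** Let $\phi_\mu(y)=2[y\ln(y/\mu)-y+\mu]$, with $0\ln0=0$. The inequality $\ln t\le t-1$ gives

$$2(\sqrt y-\sqrt\mu)^2\le\phi_\mu(y)\le 2(y-\mu)^2/\mu. \tag{2}$$

For counts $y_1,\dots,y_s$ with average $\bar y$, put

$$\ell(y_1,\dots,y_s)=2\sum_i y_i\ln(y_i/\bar y)=\inf_{q>0}\sum_i\phi_q(y_i). \tag{3}$$

For a set $S$ of objects, let $\ell_v(S)$ be this function of $(X_{xv})_{x\in S}$. Let $\ell_\bullet(S)$ be the same function of the row totals $X_{x\bullet}=\sum_vX_{xv}$. Merging the objects of $S$ into one cluster lowers $2NI^{\rm emp}$ by exactly $\sum_v\ell_v(S)-\ell_\bullet(S)$.

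We measure the corrected information relative to the partition $\pi_0$ into singletons:

$$G(\pi)=\frac{2N}{nK}\left[I^{\rm corr}(\pi)-I^{\rm corr}(\pi_0)\right].$$

Then

$$nK\,G(\pi)=\sum_{S\in\pi}g(S)+\sum_{S\in\pi}\ell_\bullet(S),\qquad g(S)=K(|S|-1)-\sum_v\ell_v(S). \tag{4}$$

Call a quantity *negligible* if it is $o(nK\eta)$ in probability, uniformly in $\pi$. Note that $nK\eta\ge n\sqrt{2K\ln n}$. By (3), the sum of the $\ell_\bullet(S)$ lies between $0$ and $\sum_x\phi_m(X_{x\bullet})$. The latter has mean at most $2n$ by (2), so this sum is negligible. So is the effect of replacing $K$ by $K-1$ in (1).

## 3 Finite sample effects of the search over partitions

The clusters found in noise will look as though their members were correlated. For $s\ge2$ and $0\le\rho<1$, let $\Sigma_\rho$ be the $s\times s$ matrix with unit diagonal and all other entries $\rho$, and put

$$J_s(\rho)=-\ln\det\Sigma_\rho=-\ln[1+(s-1)\rho]-(s-1)\ln(1-\rho).$$

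This function is convex and increases from $0$ to $\infty$. Define $\rho_s$, $\gamma_s$ and $\Gamma_s$ by

$$J_s(\rho_s)=(s-1)\alpha,\qquad \gamma_s=\Big(1-\frac1s\Big)\rho_s,\qquad \Gamma_s=\gamma_s-\frac\kappa6\Big(1-\frac1{s^2}\Big), \tag{5}$$

with $\gamma_1=\Gamma_1=0$. The first term of $\Gamma_s$ is the gain from the search. The second comes from the bias that (1) leaves uncorrected. Let $w_s(\pi)$ be the fraction of objects that lie in clusters of size $s$.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) With high probability, every partition satisfies*
$$G(\pi)\le\sum_s w_s(\pi)\Gamma_s+\varepsilon\eta .$$

*(b) Fix a probability vector $(w_s)$ of finite support. With high probability, some partition satisfies $\sum_s|w_s(\pi)-w_s|\le\varepsilon$ and*
$$G(\pi)\ge\sum_s w_s\Gamma_s-\varepsilon\eta .$$

Since $N_c/n=\sum_sw_s(\pi)/s$, the theorem determines the corrected information curve. As a function of $N_c/n$, up to vanishing shifts in this variable and errors $o(\eta)$, it is the concave envelope of the points $(1/s,\Gamma_s)$.

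We record two consequences of (5) before giving the proof. First, $J_s(\rho)=\binom s2\rho^2+O(\rho^3)$ near zero. For fixed $s\ge 2$ and bounded $\alpha$, $\rho_s$ is therefore of order $\sqrt\alpha$ and bounded away from $1$, and

$$\gamma_s\sim\sqrt{2\alpha}\,(s-1)s^{-3/2}\qquad(\alpha\to0). \tag{6}$$

Second,

$$1-\rho_s=e^{-\alpha}[1+(s-1)\rho_s]^{-1/(s-1)}. \tag{7}$$

The last factor lies between $s^{-1/(s-1)}$ and $1$. Hence $\gamma_s\to1-e^{-\alpha}$ as $s\to\infty$, uniformly in $\alpha$.

### 3.1 A single bin

We write $e^y=1+y+y^2r(y)$, where $0\le r(y)\le\max(1,e^y)$ and $r(0)=1/2$.

**Lemma 1.** *Let $X$ be Poisson with mean $\mu$, and let $\phi=\phi_\mu(X)$.*

*(a) For each $t<1/2$, $\mathbb Ee^{t\phi}$ is bounded uniformly in $\mu$. There is an absolute constant $C$ such that $\ln\mathbb Ee^{t(\phi-\mathbb E\phi)}\le Ct^2$ for $0\le t\le1/4$.*

*(b) As $\mu\to\infty$, $\mathbb E\phi=1+1/(6\mu)+O(\mu^{-2})$.*

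*Proof.* The Chernoff bounds for the two Poisson tails give $\Pr(\phi\ge y)\le2e^{-y/2}$, which proves the first claim of (a). The second follows from $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le1+t^2\,\mathbb E[(\phi-\mathbb E\phi)^2e^{\phi/4}]$.

For (b), put $y=(X-\mu)/\mu$. Uniformly in $y\ge-1$,
$$\phi=2\mu\left[y^2/2-y^3/6+y^4/12-y^5/20+O(y^6)\right].$$
The central moments of $X$ of orders two to six are $\mu$, $\mu$, $3\mu^2+\mu$, $O(\mu^2)$ and $O(\mu^3)$. Substituting them gives (b). ∎

Now take independent Poisson counts $X_1,\dots,X_s$ with arbitrary positive means $\mu_i$, of average $\bar\mu$. Let $\ell$ be given by (3), and put

$$V=\sum_i\phi_{\mu_i}(X_i),\qquad U=\phi_{s\bar\mu}\Big(\sum_iX_i\Big).$$

Direct substitution gives

$$V-\ell=U+\Lambda,\qquad \Lambda=2\sum_iX_i\ln(\bar\mu/\mu_i).$$

Given their sum, the counts are multinomial with probabilities $\mu_i/(s\bar\mu)$. The conditional mean of $e^{\Lambda/2}$ is therefore $1$. Since $U$ depends only on the sum, Jensen's inequality yields

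$$\mathbb E\ell\ge\mathbb EV-\mathbb EU,\qquad \mathbb Ee^{t(V-\ell)}\le\mathbb Ee^{tU}\quad(0\le t\le1/2). \tag{8}$$

Both are equalities when the means are equal.

For $\nu\in[0,1]$ define

$$\tau_\nu=\nu(V-\mathbb EV)-\ell+\mathbb EV-\mathbb EU .$$

By (8), $\mathbb E\tau_\nu\le0$. The term in $\nu$ will remove fluctuations that belong to individual objects, which no partition can exploit. Fix $s\ge2$ and $\bar\rho<1$. For $0<\rho\le\bar\rho$ set

$$\lambda=\frac{s\rho}{2(1-\rho)[1+(s-1)\rho]},\qquad \nu=\frac{(s-1)(1-\rho)}s,\qquad \psi=\lambda(s-1)\rho-\tfrac12J_s(\rho). \tag{9}$$

Then $\lambda$ is of order $\rho$, and $\lambda\nu\le\frac12(1-1/s)$.

These choices come from the Gaussian limit. Let $z$ be standard normal in $\mathbb R^s$, and let $\Pi$ be the projection that subtracts the average of the coordinates. The analogue of $\tau_\nu$ is
$$\tau^G=\nu|z|^2-|\Pi z|^2+(s-1)\rho,$$
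which has mean zero. The density of $\mathcal N(0,\Sigma_\rho)$ relative to the standard normal is

$$f_\rho(z)=\exp(\lambda\tau^G-\psi). \tag{10}$$

In particular $\mathbb Ee^{\lambda\tau^G}=e^\psi$, and $\psi\ge0$.

**Lemma 2.** *As $\min_i\mu_i\to\infty$, uniformly in the means and in $0<\rho\le\bar\rho$,*
$$\ln\mathbb Ee^{\lambda\tau_\nu}\le\psi+o(\rho^2).$$

*Proof.* Put $\xi_i=2(\sqrt{\mu_i}-\sqrt{\mu_1})$. It suffices to consider sequences along which $\rho$ converges, and $\xi$ either converges or satisfies $|\xi|\to\infty$. We use the same letters for the limits.

If $\xi$ converges, the central limit theorem and a Taylor expansion show that $(V,\ell)$ converges in law to $(|z|^2,|\Pi(z+\xi)|^2)$. If $|\xi|\to\infty$, then $\ell\to\infty$ in probability. Indeed, (2) shows that the variables $\sqrt{X_i}-\sqrt{\mu_i}$ are tight and that $\ell\ge(\sqrt{X_i}-\sqrt{X_1})^2$. In both cases $\mathbb EV\to s$, $\mathbb EU\to1$, and

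$$e^{\lambda\tau_\nu}\le Ce^{(1-1/s)V/2}. \tag{11}$$

By Lemma 1(a), the right side is bounded in $L^p$ for some $p>1$.

*Case 1: $\rho$ has a positive limit.* By (11) we may pass to the limit in $\mathbb Ee^{\lambda\tau_\nu}$. The limit is either zero or
$$e^{\lambda(s-1)\rho}\,\mathbb E\exp\left(\lambda\nu|z|^2-\lambda|\Pi(z+\xi)|^2\right).$$
Up to normalization, the factor $e^{\lambda\nu|z|^2}$ only rescales the variance of $z$. For a centered normal variable $Z$, $\mathbb Ee^{-\lambda(Z+h)^2}$ is largest at $h=0$. Applying this in an orthonormal basis of the range of $\Pi$, we see that the limit is at most its value at $\xi=0$, which is $e^\psi$.

*Case 2: $\rho\to0$ and $\xi\to0$.* By (2) and (3), $\ell\le2\sum_i(X_i-\mu_1)^2/\mu_1$, so every moment of $\tau_\nu$ is bounded. Together with (11), this makes $\tau_\nu^2r(\lambda\tau_\nu)$ uniformly integrable. Since $\mathbb E\tau_\nu\le0$,
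$$\mathbb Ee^{\lambda\tau_\nu}\le1+\lambda^2\left[\tfrac12\mathbb E(\tau^G)^2+o(1)\right].$$
The same expansion holds with equality for $\mathbb Ee^{\lambda\tau^G}=e^\psi$, which proves the claim.

*Case 3: $\rho\to0$, and $\xi$ has a nonzero limit or diverges.* We increase $\tau_\nu$ by replacing $\ell$ with $\min(\ell,B)$; call the result $\tau'$. Because $\xi_1=0$, a nonzero limit has $\Pi\xi\ne0$, and then $\mathbb E|\Pi(z+\xi)|^2>s-1$. In either situation, therefore, $\mathbb E\tau'$ has a negative limit for a large fixed $B$. The moments of $\tau'$ are bounded and (11) applies to it. Hence, eventually,
$$\mathbb Ee^{\lambda\tau'}=1+\lambda\,\mathbb E\tau'+O(\lambda^2)<1\le e^\psi .$$ ∎

For the lower bound we correlate the counts without changing their individual laws. Let $F_\mu$ be the quantile map that sends a standard normal variable to a Poisson variable of mean $\mu$. Put $X_i=F_\mu(z_i)$, and write $\mathbb E_\rho$ for the expectation when $z\sim\mathcal N(0,\Sigma_\rho)$.

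**Lemma 3.** *As $\mu\to\infty$, uniformly in $0<\rho\le\bar\rho$,*
$$\mathbb E_\rho\ell=\mathbb E_0\ell-(s-1)\rho+o(\rho),\qquad \mathbb E_\rho\ell^2=O(1).$$

*Proof.* Here $0\le\ell\le V$ by (3). Each $X_i$ is Poisson for every $\rho$, so Lemma 1(a) bounds all moments of $\ell$. The central limit theorem gives $(F_\mu(z_i)-\mu)/\sqrt\mu\to z_i$. Thus $\ell\to|\Pi z|^2$ pointwise, and in $L^q$ of the standard normal law for every finite $q$.

By (10), $|\partial_\rho f_\rho|\le C(1+|z|^2)e^{(1-1/s)|z|^2/2}$, so $\|f_\rho-1\|_p\le C\rho$ for some $p>1$. Hölder's inequality gives
$$\mathbb E_0\left[(\ell-|\Pi z|^2)(f_\rho-1)\right]=o(\rho).$$
The claim follows, because $\mathbb E_\rho|\Pi z|^2=(s-1)(1-\rho)$. ∎

### 3.2 The upper bound

For a set $S$ of size $s$, form $V_v$, $U_v$ and $\tau_{\nu,v}$ from its counts in bin $v$. Define

$$Y_\nu(S)=\sum_v\tau_{\nu,v},\qquad \beta(S)=\sum_v(s-1+\mathbb EU_v-\mathbb EV_v),$$
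$$D_x=\sum_v\left[\phi_{\mu_{xv}}(X_{xv})-\mathbb E\phi_{\mu_{xv}}(X_{xv})\right].$$

For every $\nu$ we have the identity

$$g(S)=\beta(S)+Y_\nu(S)-\nu\sum_{x\in S}D_x. \tag{12}$$

Each $D_x$ has variance $O(K)$. So $\sum_x|D_x|$ has mean $O(n\sqrt K)$ and is negligible. We may therefore choose $\nu\in[0,1]$ separately for each cluster and ignore the last term of (12).

Lemma 1(b) gives
$$\beta(S)=\frac16\sum_v\Big[\frac1{\sum_{x\in S}\mu_{xv}}-\sum_{x\in S}\frac1{\mu_{xv}}\Big]+O(sK\kappa/\mu_*).$$
The first fraction is at most $s^{-2}\sum_{x\in S}1/\mu_{xv}$. With (A2) we obtain, uniformly over sets of all sizes,

$$\beta(S)\le sK\Big[-\frac\kappa6\Big(1-\frac1{s^2}\Big)+o(\eta)\Big], \tag{13}$$

with equality when $S$ lies within one class.

**Small clusters.** Singletons have $g=0$. Fix $s\ge2$ and take $\rho=\rho_s$ in (9). The bins are independent, $KJ_s(\rho_s)/2=(s-1)\ln n$, and $K\rho_s^2=O(\ln n)$. Lemma 2 therefore gives

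$$\mathbb E\exp\left(\lambda[Y_\nu(S)-sK\gamma_s]\right)\le n^{-(s-1)+o(1)}.$$

The positive part of a number obeys $y_+\le e^{\lambda y}/\lambda$, and $\lambda K\sqrt\alpha$ is of order $\ln n$. For any fixed $\delta>0$ and large $n$, it follows that

$$\mathbb E\sum_{|S|=s}\left[Y_\nu(S)-sK(\gamma_s+\delta\sqrt\alpha)\right]_+\le\frac{n^{1+o(1)}}{\lambda}\,e^{-\delta s\lambda K\sqrt\alpha}\le\frac n\lambda=O\Big(\frac{nK\sqrt\alpha}{\ln n}\Big).$$

The sum runs over all sets of size $s$, so it controls every partition at once. Combine this with (12) and (13), and let $\delta\to0$. For any fixed bound on the sizes, uniformly over families $\mathcal F$ of disjoint sets,

$$\sum_{S\in\mathcal F}g(S)\le K\sum_{S\in\mathcal F}|S|\,\Gamma_{|S|}+\text{a negligible term}. \tag{14}$$

**Large clusters.** Passing to a subsequence, we may assume that $\alpha$ converges.

Suppose first that $\alpha\to0$. Take $\nu=1$, so that $\tau_1=V-\ell-\mathbb EU$. By (8) and Lemma 1(a), $\mathbb Ee^{tY_1(S)}\le e^{CKt^2}$ for $0\le t\le1/4$, with $C$ independent of $S$. Optimizing over $t$ gives
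$$\Pr\left[Y_1(S)\ge C'(\sqrt{Ky}+y)\right]\le e^{-y}.$$
Choose $y=2s\ln n$. Since $\sum_{s\ge1}n^sn^{-2s}\to0$, with high probability every set satisfies
$$Y_1(S)\le C'sK\left(\sqrt{\alpha/s}+\alpha\right).$$
For a large fixed $s_0$, all $s\ge s_0$ and large $n$, this is at most $\varepsilon sK\eta/2$. As $\gamma_s\ge0$, (12) and (13) extend (14) to these clusters, with a total additional error of at most $\varepsilon nK\eta/2$.

Suppose next that $\alpha$ has a positive limit, so that $\eta$ is bounded below. Cut each cluster $S$ of size at least $s_0$ into blocks $S'$ with sizes in $[s_0,2s_0)$. The infimum in (3) gives $\ell_v(S)\ge\sum_{S'}\ell_v(S')$, whence
$$g(S)\le\sum_{S'}g(S')+K|S|/s_0 .$$
Apply (14) to the blocks. By (7), $\sup_{s,s'\ge s_0}|\Gamma_s-\Gamma_{s'}|\to0$ as $s_0\to\infty$, uniformly in $n$. For large $s_0$ the additional error is again at most $\varepsilon nK\eta/2$.

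Together with (4), this proves Theorem 1(a). ∎

### 3.3 The lower bound

We need many good clusters that do not overlap. A *fractional matching* of a hypergraph assigns nonnegative weights to its edges, with total at most one at each vertex. We use the following form of the Frankl–Rödl–Pippenger theorem.

**Rounding theorem** (Kahn, 1996). *For every $s$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. Suppose a hypergraph with edges of size $s$ has a fractional matching of total weight $W$, in which the edges containing any two given distinct vertices have total weight at most $\zeta$. Then the hypergraph has at least $(1-\varepsilon)W$ disjoint edges.*

Our weights will be truncated likelihood ratios, a device familiar from the covering lemmas of information theory. Fix $s\ge2$ and $0<\delta<1/3$, and put $\rho=(1-3\delta)\rho_s$. Let $Q$ be the law of $s$ vectors in $\mathbb R^K$ for which the $K$ bins are independent and the $s$ entries in each bin have law $\mathcal N(0,\Sigma_\rho)$.

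**Lemma 4.** *Let $z_1,\dots,z_k$ be independent standard normal vectors in $\mathbb R^K$, where $\ln k\sim\ln n$. Let $\mathcal E$ be a permutation invariant set of $s$-tuples of vectors with $Q(\mathcal E)\to1$. Then a largest family of disjoint $s$-sets $S$ with $z_S\in\mathcal E$ leaves an expected number $o(k)$ of indices uncovered.*

*Proof.* Let $f^{(j)}$ be the density of any $j$ of the vectors under $Q$, relative to independent standard normal vectors. Thus $f^{(1)}=1$. For $2\le j\le s$, $\ln f^{(j)}$ has $Q$-mean $KJ_j(\rho)/2$ and $Q$-variance $K\binom j2\rho^2=O(\ln n)$. Concavity of the logarithm and convexity of $J_s$ give
$$\frac{J_j(\rho)}{j-1}\le\frac{J_s(\rho)}{s-1}\le(1-3\delta)\alpha .$$
So the mean is at most $(j-1-3\delta)\ln n$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $f^{(j)}\le k^{j-1-\delta}$ for every subtuple of every size $j\ge2$. By Chebyshev's inequality, $Q(\mathcal E')\to1$.

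Give each $s$-set the weight
$$\omega(S)=\binom{k-1}{s-1}^{-1}f^{(s)}(z_S)\,\mathbf 1[z_S\in\mathcal E'].$$
Let $d_x$ be the total weight of the sets containing $x$, and $d_{xy}$ that of the sets containing both $x$ and $y$. Then $\mathbb Ed_x=Q(\mathcal E')\to1$.

If $A=S\cap S'$ has $j$ elements, conditioning on $z_A$ gives
$$\mathbb E[\omega(S)\omega(S')]=\binom{k-1}{s-1}^{-2}\mathbb Eh^2,\qquad h=\mathbb E\left[f^{(s)}\mathbf 1_{\mathcal E'}\mid z_A\right]\le f^{(j)}(z_A).$$
For $j=1$ we have $\mathbb Eh^2\le1$. For $j\ge2$, $h$ vanishes unless $f^{(j)}(z_A)\le k^{j-1-\delta}$, so $\mathbb Eh^2\le k^{j-1-\delta}$. There are $O(k^{2s-j-1})$ pairs of sets containing $x$ with overlap $j$. Summing over them,

$$\mathbb Ed_x^2\le1+O(k^{-\delta}),\qquad \mathbb E\sum_{y\ne x}d_{xy}^2=O(k^{-\delta}).$$

In particular $\mathbb E(d_x-1)^2\to0$.

Fix $\varepsilon>0$. Call $x$ bad if $d_x>1+\varepsilon$, or if $d_{xy}>k^{-\delta/3}$ for some $y\neq x$. The probability of this tends to zero, and by the Cauchy–Schwarz inequality so does $\mathbb E[d_x\mathbf 1_{x\text{ bad}}]$. Delete the sets of zero weight and those containing a bad index, and divide the remaining weights by $1+\varepsilon$. We obtain a fractional matching whose pair weights are at most $k^{-\delta/3}$, and whose expected total weight is $(1-o(1))k/[s(1+\varepsilon)]$. Apply the rounding theorem, and let $\varepsilon\to0$. ∎

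**Construction of the partition.** Realize the table as $X_{xv}=F_{\mu_{xv}}(z_{xv})$, with independent standard normal $z_{xv}$. Let $M$ be the number of classes. Those with fewer than $n/(M\ln n)$ members contain $o(n)$ objects in all. Divide each of the other classes, independently of the data, into groups in the proportions $w_s$, up to rounding. By (A3), each group with $w_s>0$ has $n^{1-o(1)}$ members.

Consider a group with label $s\ge2$. By Lemma 3 and the equality cases of (8) and (13), the function $g(S)$ has $Q$-variance $O(K)$ and $Q$-mean

$$\beta(S)+K(s-1)\rho+o(K\rho)=sK\left[\Gamma_s-3\delta\gamma_s+o(\eta)\right].$$

Since $\sqrt K=o(K\eta)$, the event
$$\mathcal E=\{g(S)\ge sK(\Gamma_s-3\delta\gamma_s-\delta\eta)\}$$
has $Q$-probability tending to one, uniformly over the groups. Take as clusters the sets supplied by Lemma 4, and leave all other objects as singletons. The estimates in that lemma are also uniform over the groups. By Markov's inequality, only $o(n)$ objects miss their intended cluster size, with high probability.

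Singletons have $g=0$, the terms $\ell_\bullet$ in (4) are nonnegative, and $\gamma_s$ and $\Gamma_s$ are $O(\eta)$ for each fixed $s$. Taking $\delta$ small proves Theorem 1(b). ∎

## 4 The number of clusters

It remains to maximize $\Gamma_s$ over $s$. We begin with the gain from the search.

**Lemma 5.** *There are numbers $0=\alpha_2<\alpha_3<\alpha_4<\cdots$, tending to infinity, such that for all $s\ge2$ and $\alpha>0$ the difference $\gamma_{s+1}-\gamma_s$ has the sign of $\alpha-\alpha_s$.*

*Proof.* Let $d(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. With $u=1/s$, equation (5) says that $\gamma_s$ is the root $\gamma\in(0,1-u)$ of

$$A(u,\gamma):=\frac{d(u\,\|\,u+\gamma)}{1-u}=\alpha. \tag{15}$$

The Hessian of $d$ is positive definite where $p\ne q$. Thus $d(u\|u+\gamma)-\alpha(1-u)$ is strictly convex in $(u,\gamma)$ for $\gamma>0$. It also increases with $\gamma$, so the root is a strictly concave function of $u\in(0,1)$.

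Put $u'=1/(s+1)$. Differentiation gives
$$\frac{\partial_\gamma A(u',\gamma)}{\partial_\gamma A(u,\gamma)}=\frac{1-u}{1-u'}\cdot\frac{u+\gamma}{u'+\gamma}\cdot\frac{1-u-\gamma}{1-u'-\gamma}.$$
As $\gamma$ runs from $0$ to $1-u$, this ratio decreases strictly from $u(1-u)^2/[u'(1-u')^2]$ to zero. The initial value is $27/32$ for $s=2$. It exceeds one for $s\ge3$, because $u(1-u)^2$ increases on $(0,1/3]$.

The difference $A(u',\gamma)-A(u,\gamma)$ starts at zero and tends to $-\infty$. It is therefore always negative for $s=2$. For $s\ge3$ it changes sign exactly once, from positive to negative. Its sign at $\gamma=\gamma_s$ is opposite to that of $\gamma_{s+1}-\gamma_s$, and $\gamma_s$ increases from $0$ to $1-u$ with $\alpha$. This defines $\alpha_s$, and shows that $\alpha_s>0$ for $s\ge3$. At $\alpha=\alpha_s$ with $s\ge3$, strict concavity forces $\gamma_{s+2}<\gamma_{s+1}$, so $\alpha_{s+1}>\alpha_s$.

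Finally, for fixed $\alpha>0$, (7) gives $\rho_s\ge1-e^{-\alpha}$ and then

$$\gamma_s=1-e^{-\alpha}+\frac{e^{-\alpha}\ln s+O(1)}{s}\qquad(s\to\infty). \tag{16}$$

So $\gamma_s$ eventually exceeds its limit and cannot be increasing in $s$. Hence no $\alpha$ lies above all the $\alpha_s$. ∎

Solving (15) numerically gives $\alpha_3\approx0.019$, $\alpha_4\approx0.119$ and $\alpha_5\approx0.224$. The proofs do not use these values.

**Theorem 2.** *In each case below, with high probability every maximizer of (1) places all but $o(n)$ objects in clusters of exactly $s^*$ objects. In particular, $N_c^*/n\to1/s^*$ in probability.*

*(a) If $K/\ln n\to\infty$ and $\kappa\sqrt{K/\ln n}\to\theta\in[0,\infty]$, then*

$$s^*=\begin{cases}3,&0\le\theta<\theta_1,\\ 2,&\theta_1<\theta<\theta_2,\\ 1,&\theta>\theta_2,\end{cases}\qquad \theta_1=\frac{96\sqrt3-108\sqrt2}{5}\approx2.71,\qquad\theta_2=4\sqrt2\approx5.66 .$$

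*(b) If $2\ln n/K$ converges to a point of $(\alpha_{s-1},\alpha_s)$, where $s\ge3$, then $s^*=s$.*

*Proof.* We claim that for some $c>0$ and all large $n$,

$$\Gamma_s\le\Gamma_{s^*}-c\eta\qquad\text{for all }s\ne s^*. \tag{17}$$

In case (b), $\kappa\to0$. By Lemma 5 the $\gamma_s$ increase up to $s^*$ and decrease afterwards, and the gaps to the two neighbors of $s^*$ have positive limits. This gives (17).

In case (a), eventually $\alpha<\alpha_3$. Then $\Gamma_s$ decreases for $s\ge3$, and only $s\le4$ need be compared. For finite $\theta$, $\eta$ is of order $\sqrt\alpha$, and by (6) the limits of $\sqrt{K/\ln n}\;\Gamma_s$ for $s=1,2,3,4$ are

$$0,\qquad \frac1{\sqrt2}-\frac\theta8,\qquad \frac4{3\sqrt3}-\frac{4\theta}{27},\qquad \frac34-\frac{5\theta}{32}.$$

The fourth is always smaller than the third. The second crosses the third at $\theta_1$ and the first at $\theta_2$. For $\theta=\infty$ we have $\Gamma_s/\eta\to-(1-s^{-2})/6$. This proves (17).

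Apply Theorem 1(b) with $w_{s^*}=1$, and Theorem 1(a) to a maximizer $\pi$. With high probability,
$$\Gamma_{s^*}-\varepsilon\eta\le G(\pi)\le\Gamma_{s^*}-c\eta\,[1-w_{s^*}(\pi)]+\varepsilon\eta .$$
Hence $w_{s^*}(\pi)\ge1-2\varepsilon/c$, and $\varepsilon$ is arbitrary. ∎

The case $\theta=0$ includes every sample size with $\mu_*\gg\sqrt{K/\ln n}$, so collecting more data does not remove the triples. For a uniform $P(v|x)$, $1/\kappa$ is the mean number of observations per cell. Within the range of part (a), having less data thus makes the criterion report more clusters.

Still and Bialek recovered the correct number of classes in simulations with 20 to 50 objects, and reported finding a single cluster on homogeneous data. Theorem 2 shows that this cannot persist under (A1)–(A3). Besides being small, their Gaussian examples have sparsely populated bins in the tails. A nearly empty bin is charged in full by (1) but contributes little noise. This is a plausible reason for the success of those examples, which we have not tested.

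## 5 Stronger corrections

The search gains an amount of order $\sqrt{K\ln n}$ per cluster, so one might hope to repair the criterion by adding a charge of this order. Theorem 1 shows that no such charge is enough.

**Corollary.** *Suppose that $\alpha$ converges, and replace $K$ in (1) by $K+t\sqrt{K\ln n}$ for a fixed $t\ge0$. There is $c_0>0$ such that $N_c^*\ge c_0n$ with high probability.*

*Proof.* Up to a constant independent of $\pi$, the change replaces $\Gamma_s$ in Theorem 1 by
$$H_s=\gamma_s+\frac{\kappa}{6s^2}-\frac{t\sqrt{\alpha/2}}{s}.$$
We claim that there are fixed $s_1<s_2$ and $c>0$ with $H_s\le H_{s_1}-c\eta$ for all $s>s_2$ and large $n$.

If $\alpha\to0$, choose $s_1$ with $2(s_1-1)/\sqrt{s_1}>t$. By (6), $H_{s_1}\ge2c\eta$ for some $c>0$. By Lemma 5 and (6), $H_s\le\gamma_{s_2}+\kappa/(6s_2^2)\le c\eta$ for all $s>s_2$, once $s_2$ is large enough. If $\alpha$ has a positive limit, (16) supplies $s_1$ for which $H_{s_1}-(1-e^{-\alpha})$ has a positive limit. The uniform convergence following (7) then supplies $s_2$.

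Let $W$ be the fraction of objects that a maximizer puts in clusters of size at most $s_2$. For these sizes $H_s-H_{s_1}\le C\eta$. Comparing the two parts of Theorem 1 gives $CW-c(1-W)\ge-2\varepsilon$ with high probability. For small $\varepsilon$ this bounds $W$ away from zero, and $N_c^*\ge nW/s_2$. ∎

When $K$ is proportional to $\ln n$, the corollary covers multiplication of the correction by any constant greater than one. This includes the penalty of Akaike (1974), which is twice that in (1).

## 6 Summary

Subtracting the sampling bias makes the relevant information accurate on average for each fixed partition. Maximizing over partitions then introduces a second bias, which we have computed to leading order for every distribution of cluster sizes. Larger clusters offer each object more choices of companions, but they also average the noise more strongly. With many populated bins and plentiful data, the best compromise is three objects per cluster. The criterion then reports a third of the number of objects, whether the data contain one class or many.

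The results are asymptotic, and convergence may be slow, since some of the terms we discard are smaller than the main term only by a factor of order $(\ln n)^{-1/2}$. We have not treated sparse tables, the range $K\ll\ln n$, or soft assignments. Exactly at a transition, Theorem 1 gives the maximal corrected information but leaves open the proportions of the two competing cluster sizes.
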